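\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\psucc}{p_{\mathrm{succ}}}
\newcommand{\Vid}{V_{\mathrm{ID}}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}

\title{Optimal Ball-ReRo Certificates -\\ How Little Noise Suffices Against Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
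A reconstruction certificate bounds the probability that an informed adversary recovers a training record from a released model, and any slack in it is paid for with noise. For Gaussian releases under Ball differential privacy, Margaryan and Gupta certify the bound $\Phi(\Phi^{-1}(\kappa)+R)$, where $\kappa$ is the success probability of blind guessing and $R$ is the ratio of sensitivity to noise. This is the power of a one-sided $z$-test.

We show that, under the same hypotheses, the $z$-test can be replaced by Student's $t$-test, whose power is strictly smaller unless $\kappa=1/2$. If the release is Lipschitz in a $d$-dimensional record, the number of degrees of freedom depends on neither the number of model parameters nor the number of adaptive training steps. For such releases and every $\kappa\ge2^{-(d+1)/2}$, the test with $d-1$ degrees of freedom gives the \emph{exact optimal} certificate at every noise level. For smaller $\kappa$, one more degree of freedom suffices. In high dimension, preventing reconstruction to within a tenth of the policy radius, under the uniform prior, takes $21$ times less noise variance than the earlier certificate requires. The proof shows that input perturbation is the worst Lipschitz release. This comparison also covers noisy gradient descent on nonconvex losses, and it extends the recent weak simplex theorem to adaptive releases. When only the sensitivity of each step is bounded, we prove that this extension fails and determine the optimal identification bound for well-separated candidates under any prior.
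\end{abstract}

\section{Introduction}

A model trained on embeddings can disclose them. An adversary who knows the rest of the training set can often solve for the remaining record from the parameters of a convex model \citep{balle2022}. Gaussian noise prevents this, but it also lowers accuracy. A practitioner therefore needs to know the least noise that keeps the probability of reconstruction below a chosen level.

Ball differential privacy (Ball-DP), introduced by \citet{mg2026}, saves noise by protecting only substitutions within a declared radius $r$. Their main reconstruction-robustness (Ball-ReRo) certificate says that, for any prior on a ball of radius $r$ and any reconstruction loss, an attack on a Gaussian release succeeds with probability at most
\begin{equation}\label{eq:old}
\Gamma_\infty(\kappa,R):=\Phi\big(\Phi^{-1}(\kappa)+R\big).
\end{equation}
Here $\kappa$ is the best success probability without the release, and $R$ is the sensitivity divided by the noise scale. Their analysis concerns a single release, and they name multi-step transcripts as the main open direction.

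The proof of~\eqref{eq:old} tests each candidate record separately against the center of the ball. It thereby credits the adversary with a half-space of successful outputs for every candidate. In finite dimension these half-spaces cannot all be used at once. The obstacle to exploiting this is that the output dimension of a learning algorithm is usually huge, and an iterative algorithm chooses each query after seeing the earlier noise. We show that the relevant dimension is that of the \emph{record}.

\paragraph{Student's certificate.}
Let $\Gamma_k(\kappa,R)$ be the power of the one-sided level-$\kappa$ $t$-test with $k-1$ degrees of freedom and noncentrality $R$. For every adaptive sequence of Gaussian queries that are Lipschitz in a record from $\R^d$, $d\ge2$, we prove
\[
\Pr[\text{reconstruction succeeds}]\le\Gamma_d(\kappa,R)
\qquad\text{whenever }\kappa\ge2^{-(d+1)/2}.
\]
Equality holds for the ridge-prototype release of Margaryan and Gupta with a suitable prior and the Euclidean loss. The bound $\Gamma_{d+1}$ holds for every $\kappa$.

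\paragraph{Contributions.}
\begin{enumerate}
\item We prove that, for every prior, no adaptive Lipschitz Gaussian release allows better identification or list reconstruction than one noisy copy of the record (Theorem~\ref{thm:comparison}).
\item We derive Student's certificate for arbitrary priors and losses (Theorem~\ref{thm:main}). It strictly improves~\eqref{eq:old} for $\kappa\ne1/2$ with no added hypothesis (Corollary~\ref{cor:same}). We determine exactly when $\Gamma_d$ is the optimal certificate (Theorem~\ref{thm:optimal}).
\item We give optimal exact-identification certificates for adaptive releases, with and without the Lipschitz property (Corollary~\ref{cor:finite} and Theorem~\ref{thm:feedback}).
\item We find the sharp noise threshold in high dimension (Corollary~\ref{cor:threshold}) and apply the certificate to convex heads and to noisy stochastic gradient descent (Section~\ref{sec:learning}).
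\end{enumerate}

The gain is largest when the adversary must reconstruct accurately. For the uniform prior on the ball and Euclidean tolerance $\eta<r$, the bound~\eqref{eq:old} becomes vacuous at $R^2\approx2d\log(r/\eta)$. The true threshold is $R^2\approx d\,(r^2/\eta^2-1)$.

\paragraph{Comparisons with Gaussian coding bounds.}
The function $\Gamma_k$ is not new. It is the cone-packing bound of \citet{shannon1959} for signals on a \emph{sphere} in the \emph{output} space, sent without feedback. For signals in a ball, \citet{taricco2026} recently proved it up to an exponentially small error at large blocklength. We prove it exactly for balls, on the sharp range of $\kappa$, and then transfer it to nonlinear adaptive releases of any output dimension. For one release and a uniform finite prior, the optimal identification bound is the weak simplex theorem of \citet{mulgund2026}. We use his theorem only in Corollary~\ref{cor:finite}(a), where our contribution is the passage to adaptive releases.

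\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up the threat model. Section~\ref{sec:comparison} states the comparison with input perturbation, and Section~\ref{sec:certificates} states the certificates. Section~\ref{sec:size} measures the improvement, and Section~\ref{sec:learning} treats learning algorithms. Sections~\ref{sec:related} and~\ref{sec:summary} discuss earlier work and what remains open. The proofs are in the appendices.

\section{Preliminaries: Reconstruction, Baselines, and Gaussian Transcripts}
\label{sec:prelim}

Norms are Euclidean. We write $\varphi_k$ for the standard Gaussian density on $\R^k$, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function. The letter $\xi$ denotes a standard Gaussian vector whose dimension is clear from context. All maps are assumed measurable.

\paragraph{Reconstruction threat model.}
We use the informed adversary of \citet{balle2022}. All records but one are known and fixed, and we omit them from the notation. The hidden record $Z$ has a prior $\pi$ on a set $\mathcal S$ of records. Under Ball-DP, $\mathcal S$ lies in the policy ball of radius $r$ about a public anchor $u$. With the label-preserving metric of \citet{mg2026}, all records in that ball share a label. We identify them with their embeddings and write
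\[
\mathcal B(u,r)=\{z\in\R^d:\norm{z-u}\le r\}.
\]

\paragraph{Success and baseline.}
An attack maps the release $Y$, possibly at random, to a guess $\widehat Z$ in a feasible set $\mathcal A$. For a loss $\rho$ and a tolerance $\eta$, its success probability is $\psucc=\Pr[\rho(Z,\widehat Z)\le\eta]$. We call $(\pi,\rho,\eta,\mathcal A)$ a \emph{task with baseline at most $\kappa$} if
\begin{equation}\label{eq:baseline}
\Pr_{Z\sim\pi}[\rho(Z,z')\le\eta]\le\kappa\qquad\text{for every }z'\in\mathcal A.
\end{equation}
Throughout, $\kappa\in(0,1)$.

\paragraph{The direct Gaussian certificate.}
Consider a single release $Y=f(Z)+\sigma\xi$ in $\R^p$, and put
\begin{equation}\label{eq:bardelta}
\bar\Delta:=\sup_{z\in\mathcal S}\norm{f(z)-f(u)}.
\end{equation}
Theorem 4.9 of \citet{mg2026} states that $\psucc\le\Gamma_\infty(\kappa,\bar\Delta/\sigma)$. The quantity $\bar\Delta$ is at most the $r$-adjacency sensitivity of $f$, which bounds $\norm{f(z)-f(z')}$ for records at distance at most $r$.

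\paragraph{Gaussian transcripts.}
A \emph{Gaussian transcript} is a mechanism $M$ that releases $Y=(Y_1,\dots,Y_T)$, where
\[
Y_t=f_t(Z,Y_1,\dots,Y_{t-1})+\sigma_t\xi^{(t)}\in\R^{p_t},\qquad\sigma_t>0.
\]
The standard Gaussian vectors $\xi^{(t)}$ are independent of each other and of $Z$. Output perturbation is the case $T=1$. A bound for the transcript also applies to any model computed from it.

\section{Input Perturbation: The Worst Lipschitz Release}
\label{sec:comparison}

This section replaces a whole transcript by one Gaussian observation of the record.

\subsection{Lipschitz transcripts and list success}

We measure distances between records through a bounded map $\psi:\mathcal S\to\R^k$. Unless another map is named, $\psi(z)=z$ and $k=d$.

\begin{definition}[Lipschitz transcript]\label{def:lip}
A Gaussian transcript is \emph{$\mu$-Lipschitz with respect to $\psi$} if there are constants $\mu_t\ge0$ with $\sum_t\mu_t^2\le\mu^2$ such that
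\[
\norm{f_t(z,y)-f_t(z',y)}\le\sigma_t\mu_t\norm{\psi(z)-\psi(z')}
\]
for all $t$, all $z,z'\in\mathcal S$, and all histories $y$. \emph{Input perturbation}, denoted $G_\mu$, is the $\mu$-Lipschitz release $Y=\mu\psi(Z)+\xi$.
\end{definition}

A guess succeeds on a set of records of prior mass at most $\kappa$. We strengthen the adversary by letting it name any such set, with fractional membership allowed.

\begin{definition}[List success]\label{def:list}
A \emph{$\kappa$-list rule} is a function $a(z,y)\in[0,1]$ with $\int a(z,y)\,\pi(dz)\le\kappa$ for every $y$. Let $V_\kappa(\pi,M)$ be the supremum of $\E\,a(Z,Y)$ over these rules. For a finite prior, let $\Vid(\pi,M)$ be the supremum of $\Pr[\widehat Z=Z]$ over all attacks.
\end{definition}

By~\eqref{eq:baseline}, any attack defines a $\kappa$-list rule: let $a(z,y)$ be the probability that its guess on input $y$ has loss at most $\eta$ against $z$. Hence
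\begin{equation}\label{eq:relax}
\psucc\le V_\kappa(\pi,M).
\end{equation}

\subsection{The comparison theorem}

\begin{theorem}[Input perturbation is the worst case]\label{thm:comparison}
Let $M$ be $\mu$-Lipschitz with respect to $\psi$. For every prior $\pi$ on $\mathcal S$ and every $\kappa$,
\[
V_\kappa(\pi,M)\le V_\kappa(\pi,G_\mu).
\]
If $\pi$ is finitely supported, then also $\Vid(\pi,M)\le\Vid(\pi,G_\mu)$.
\end{theorem}

The proof is in Appendix~\ref{app:comparison}. One consequence concerns auditing. On a given candidate set, the success probability of the maximum a posteriori (MAP) attack on $G_\mu$ bounds that of every attack on every $\mu$-Lipschitz learner. It can be estimated without training any model.

The theorem does not follow from post-processing, because $M$ need not be a randomized function of $G_\mu$. For example, let $Z$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The release $|Z|+\xi$ is $1$-Lipschitz, yet it is strictly better than $Z+\xi$ for deciding whether $Z=0$. The comparison can therefore fail for a fixed loss, which is why we pass to all list rules.

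\section{Optimal Ball-ReRo Certificates}
\label{sec:certificates}

We first treat arbitrary priors and losses, then optimality, and then exact identification.

\subsection{Student's certificate}

For $k\ge2$, let $U$ be uniform on the unit sphere of $\R^k$. Define $c_k(\kappa)\in(-1,1)$ by $\Pr[U_1\ge c_k(\kappa)]=\kappa$, and set
\begin{equation}\label{eq:Gamma}
\Gamma_k(\kappa,R):=\Pr\big[W_1\ge c_k(\kappa)\norm W\big],\qquad W\sim\mathcal N(Re_1,I_k).
\end{equation}
The ratio $W_1/\norm W$ is an increasing function of the statistic $\sqrt{k-1}\,W_1/\norm{(W_2,\dots,W_k)}$. Thus $\Gamma_k$ is the power of the $t$-test described in the introduction, and $\Gamma_k(\kappa,0)=\kappa$. We also need the measure of a spherical cap of half-angle $45^\circ$:
\begin{equation}\label{eq:kappak}
\kappa_k:=\Pr[U_1\ge1/\sqrt2]\le2^{-(k+1)/2}.
\end{equation}
The inequality is a case of Lemma~\ref{lem:cap}. For $384$-dimensional embeddings it gives $\kappa_{384}<10^{-57}$.

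\begin{theorem}[Student Ball-ReRo]\label{thm:main}
Let $M$ be $\mu$-Lipschitz with respect to $\psi:\mathcal S\to\R^k$, where $k\ge2$. Suppose that $\mu\psi(\mathcal S)$ lies in a ball of radius $R>0$. For every task with baseline at most $\kappa$ and every attack,
\[
\psucc\le V_\kappa(\pi,M)\le
\begin{cases}
\Gamma_k(\kappa,R)&\text{if }\kappa\ge\kappa_k,\\
\Gamma_{k+1}(\kappa,R)&\text{for every }\kappa.
\end{cases}
\]
Both bounds are at most $\Gamma_\infty(\kappa,R)$, and strictly smaller if $\kappa\ne1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For a prior on $\mathcal B(u,r)$ and $\psi(z)=z$, the theorem applies with $k=d$ and $R=\mu r$. It also applies when no Lipschitz property is assumed, since a single release is always $(1/\sigma)$-Lipschitz with respect to $\psi=f$. This gives the following statement.

\begin{corollary}[Improvement under the original hypotheses]\label{cor:same}
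Let $Y=f(Z)+\sigma\xi$ in $\R^p$, with $0<\bar\Delta<\infty$ as in~\eqref{eq:bardelta}. The bounds of Theorem~\ref{thm:main} hold with $k=\max\{p,2\}$ and $R=\bar\Delta/\sigma$.
\end{corollary}

\subsection{Optimality}

Let $\gamma_d^\star(\kappa,R)$ be the supremum of $\psucc$ over all tasks on $\mathcal B(u,r)\subset\R^d$ with baseline at most $\kappa$, all $(R/r)$-Lipschitz transcripts, and all attacks. It is the smallest valid certificate in terms of $d$, $\kappa$ and $R$. For $\xi\sim\mathcal N(0,I_k)$ and $0\le s\le R$, define
\begin{equation}\label{eq:Psi}
\Psi(s):=\E\Big(e^{s\xi_1-s^2/2}-e^{Rc_k(\kappa)\norm\xi-R^2/2}\Big)_+ .
\end{equation}

\begin{theorem}[The optimal certificate]\label{thm:optimal}
Let $d\ge2$ and $R>0$, and take $k=d$ in~\eqref{eq:Psi}.
\begin{enumerate}[label=(\alph*)]
\item We have $\Gamma_d(\kappa,R)\le\gamma_d^\star(\kappa,R)\le\Gamma_{d+1}(\kappa,R)$. The lower value is attained by input perturbation, the uniform prior on the boundary of the ball, and the Euclidean loss.
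\item We have $\gamma_d^\star(\kappa,R)=\Gamma_d(\kappa,R)$ if and only if $\Psi(0)\le\Psi(R)$.
\item This equality holds for all $R>0$ if and only if $\kappa\ge\kappa_d$.
\end{enumerate}
\end{theorem}

Neither the first bound in Theorem~\ref{thm:main} nor its range of baselines can therefore be improved. The proof is in Appendix~\ref{app:optimal}.

\subsection{Finite-prior exact identification}

Exact identification is a particular loss, so it admits smaller certificates. For a scalar standard Gaussian $g$, put $\mathsf S_m(a):=\E\,\Phi(g+a)^{m-1}$. We use the following result of \citet[Corollary 2.8]{mulgund2026}: if $m\ge2$ and $x_1,\dots,x_m\in\R^k$ have norm at most $R$, then
\begin{equation}\label{eq:wsc}
\frac1m\int\max_i\varphi_k(y-x_i)\,dy\le\mathsf S_m\Big(R\sqrt{\tfrac m{m-1}}\Big),
\end{equation}
with equality for a centered regular simplex of circumradius $R$.

\begin{corollary}[Identification from a transcript]\label{cor:finite}
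Let $\pi$ be a finite prior with weights $\pi_i>0$ on candidates $z_i$, and let $R>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose the candidates lie in $\mathcal B(u,r)$, $M$ is $(R/r)$-Lipschitz, and $\max_i\pi_i\le1/m$ for an integer $m\ge2$. Then
\[
\Vid(\pi,M)\le\mathsf S_m\Big(R\sqrt{\tfrac m{m-1}}\Big).
\]
The bound is attained for some $\pi$ and $M$ if $d\ge m-1$. It is strictly below $\Gamma_\infty(1/m,R)$ if $m\ge3$.
\item Suppose instead that $\norm{f_t(z_i,y)-f_t(z_j,y)}\le\Delta_t$ for all $i,j,t,y$, with $\sum_t\Delta_t^2/\sigma_t^2\le R^2$. Then
\[
\Vid(\pi,M)\le\sum_i\pi_i\,\E\prod_{j\ne i}\Phi\Big(g+\frac R{\sqrt2}+\frac{\sqrt2}R\log\frac{\pi_i}{\pi_j}\Big).
\]
For every $\pi$, some such $M$ attains the bound. For the uniform prior on $m$ candidates it equals $\mathsf S_m(R/\sqrt2)$.
\end{enumerate}
\end{corollary}

Part (b) covers Gaussian transcripts calibrated to standard replacement DP. It also covers Ball-DP calibration when the candidate set has diameter at most $r$. The proof is in Appendix~\ref{app:finite}.

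\subsection{Transcripts with only a sensitivity bound}

For one release, the bound in part (a) needs only bounded sensitivity, by~\eqref{eq:wsc}. For transcripts this is false. Let $\mathcal M_R$ be the class of Gaussian transcripts, of any length, in which $f_t(\cdot,y)$ has $r$-adjacency sensitivity at most $\Delta_t$ for every history $y$, with $\sum_t\Delta_t^2/\sigma_t^2\le R^2$.

\begin{theorem}[Optimal identification without the Lipschitz property]\label{thm:feedback}
Let $m\ge2$ and $R>0$, and let $z_1,\dots,z_m\in\mathcal B(u,r)$ have pairwise distances greater than $r$. For every prior $\pi$ on these candidates,
\[
\sup_{M\in\mathcal M_R}\Vid(\pi,M)=\max_{q_i\ge0,\ \sum_iq_i=1}\ \sum_{i=1}^m\pi_i\,\Phi\big(\Phi^{-1}(q_i)+R\big).
\]
For the uniform prior this equals $\Gamma_\infty(1/m,R)$. Two-dimensional queries suffice to approach the supremum.
\end{theorem}

The right side appears as an upper bound for a single release in \citet[Theorem B.2]{mg2026}. What is new is that adaptive queries approach it. For the uniform prior and $m\ge3$, adaptivity thus strictly increases the worst-case risk under a sensitivity bound, while under a Lipschitz bound it does not increase it at all. The proof is in Appendix~\ref{app:feedback}.

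\section{Quantitative Analysis}
\label{sec:size}

We now measure the improvement over~\eqref{eq:old}. Proofs are in Appendix~\ref{app:size}.

\subsection{Dependence on the baseline and the dimension}

\begin{proposition}[Two limiting regimes]\label{prop:regimes}
Fix $R>0$. For fixed $\kappa$, we have $\Gamma_k(\kappa,R)\to\Gamma_\infty(\kappa,R)$ as $k\to\infty$. For fixed $k$, we have $\Gamma_k(\kappa,R)\le e^{R\sqrt k}\kappa$, whereas $\Gamma_\infty(\kappa,R)/\kappa\to\infty$ as $\kappa\to0$.
\end{proposition}

At a fixed baseline and large $d$ the gain is therefore small, and Theorem~\ref{thm:optimal} shows that no certificate for all losses can gain more. At small baselines the earlier bound is loose by an unbounded factor.

\subsection{Noise needed at a fixed tolerance}

Small baselines are typical of reconstruction from a continuous prior. Under the uniform prior on $\mathcal B(u,r)$, reconstruction to Euclidean tolerance $\eta=\beta r$ has baseline $\beta^d$.

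\begin{corollary}[Sharp noise threshold]\label{cor:threshold}
Fix $\beta\in(0,1)$ and $A>0$. As $d\to\infty$,
\[
\gamma_d^\star\big(\beta^d,\sqrt{Ad}\big)\to
\begin{cases}0,&A<\beta^{-2}-1,\\1,&A>\beta^{-2}-1,\end{cases}
\qquad
\Gamma_\infty\big(\beta^d,\sqrt{Ad}\big)\to
\begin{cases}0,&A<2\log(1/\beta),\\1,&A>2\log(1/\beta).\end{cases}
\]
\end{corollary}

The noise variance is proportional to $1/R^2$. The variance needed for a vanishing certificate thus falls by the factor $(\beta^{-2}-1)/(2\log(1/\beta))$, which is about $2.2$ at $\beta=1/2$ and $21.5$ at $\beta=1/10$. This saving concerns reconstruction at the stated tolerance. Less noise still means weaker $(\varepsilon,\delta)$ parameters.

\subsection{Values for ten candidates}

Table~\ref{tab:values} evaluates the identification certificates at the three calibrations audited by \citet{mg2026}. It reports values of formulas; we ran no experiments.

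\begin{table}[ht]
\centering
\caption{\small Certificates for a uniform prior on ten candidates, with $R$ calibrated to $(\varepsilon,10^{-6})$. The last two columns come from one-dimensional quadrature. For a single release, the column for part (a) is Mulgund's bound~\eqref{eq:wsc}.}
\label{tab:values}
\begin{tabular}{ccccc}
\toprule
$\varepsilon$&$R$&Bound~\eqref{eq:old}&Cor.~\ref{cor:finite}(a), radius $r$&Cor.~\ref{cor:finite}(b), diameter $r$\\
\midrule
2&0.4483&0.202&0.193&0.158\\
4&0.8379&0.329&0.305&0.222\\
8&1.5315&0.599&0.548&0.368\\
\bottomrule
\end{tabular}
\end{table}

\section{Technical Statements for Learning Algorithms}
\label{sec:learning}

The Lipschitz property follows from the condition that Margaryan and Gupta already use for calibration (their Assumption 3.4). For records $z,z'$ with the same label, it reads
\begin{equation}\label{eq:Lz}
\norm{\nabla_\theta\ell(\theta;z)-\nabla_\theta\ell(\theta;z')}\le L_z\norm{z-z'}\qquad(\theta\in\Theta).
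\end{equation}
In this section the task is on $\mathcal B(u,r)\subset\R^d$, $d\ge2$, and has baseline at most $\kappa$. We put $d'=d$ if $\kappa\ge\kappa_d$ and $d'=d+1$ otherwise. Proofs are in Appendix~\ref{app:learning}.

\subsection{Convex heads}

\begin{corollary}[Output perturbation]\label{cor:erm}
Let $\widehat\theta$ minimize $\frac1n\sum_i\ell(\theta;z_i)+\frac\lambda2\norm\theta^2$, where $\lambda>0$ and $\ell$ is convex and differentiable in $\theta$. Suppose \eqref{eq:Lz} holds on a set $\Theta$ containing all minimizers. Every attack on $\widehat\theta+\sigma\xi$ satisfies
\[
\psucc\le\Gamma_{d'}\Big(\kappa,\frac{L_zr}{\lambda n\sigma}\Big).
\]
For ridge prototypes with $n_y$ records in the hidden record's class, the second argument can be replaced by $R=2r/((2n_y+\lambda n)\sigma)$, and some task and attack achieve $\Gamma_d(\kappa,R)$.
\end{corollary}

\subsection{Noisy stochastic gradient descent}

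Let $B_1,\dots,B_T\subseteq\{1,\dots,n\}$ be random batches, independent of the data and the noise. The learner releases
\[
Y_t=\sum_{i\in B_t}\operatorname{clip}_C\big(\nabla_\theta\ell(\theta_{t-1};z_i)\big)+\sigma\xi^{(t)}.
\]
Here $\theta_{t-1}\in\Theta$ is any function of $Y_1,\dots,Y_{t-1}$, and $\operatorname{clip}_C$ is projection onto the centered ball of radius $C\in(0,\infty]$.

\begin{corollary}[Gradient transcripts]\label{cor:sgd}
Suppose \eqref{eq:Lz} holds; the loss need not be convex. Let $N$ be the number of batches containing the hidden record. Every attack on the full transcript satisfies
\[
\psucc\le\E\,\Gamma_{d'}\Big(\kappa,\frac{L_zr\sqrt N}\sigma\Big).
\]
If $\kappa\ge\kappa_d$ and $C=\infty$, then for every law of the batches the right side is the supremum of $\psucc$ over training losses satisfying~\eqref{eq:Lz}, known records, tasks, and attacks.
\end{corollary}

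\section{Related Work}
\label{sec:related}

\paragraph{Reconstruction certificates.}
Reconstruction robustness is due to \citet{balle2022}. The binary-testing bound behind~\eqref{eq:old} was developed by \citet{hayes2023} and \citet{kaissis2023}, the latter using the framework of \citet{dong2022}. \citet{mg2026} adapted it to Ball-DP. \citet{cairney2026} show that reconstruction under zero-concentrated DP has a transition at a privacy budget of order $d$, and \citet{bourne2026} bound reconstruction error through rate--distortion theory. Our results use the Gaussian and Lipschitz structure of the release, and in return give exact success probabilities.

\paragraph{Cone packing.}
The cone bound and the device of adding one dimension to pass from a ball to a sphere are due to \citet{shannon1959}. Our duality step is the meta-converse of \citet{ppv2010}, and list rules correspond to the linear program of \citet{matthews2012}. \citet{polyanskiy2013} identified the cone bound as the optimal meta-converse on the sphere. It can fail in the ball \citep{vazquez2021}. The auxiliary density in Appendix~\ref{app:radial} is the one used by \citet{taricco2026}, who proves monotonicity for signal norms at least $Rc_k(\kappa)$. Lemma~\ref{lem:radial} handles all smaller norms as well. In coding terms, Theorem~\ref{thm:main} shows that Shannon's bound holds exactly for every maximal-power code of length $k\ge2$ with at most $2^{(k+1)/2}$ codewords. For input perturbation itself, the first threshold in Corollary~\ref{cor:threshold} is the classical Gaussian channel capacity.

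\paragraph{Gaussian comparison.}
Lemma~\ref{lem:onestep} uses the interpolation method of \citet{slepian1962}, in the form that \citet{chatterjee2005} gives for the Sudakov--Fernique inequality. \citet{aishwarya2024} prove that contracting the input of one Gaussian observation cannot increase the R\'enyi entropies of the output. Preservation of submodularity under minimization is due to \citet{topkis1978}. Propagating a function class backward in time is a standard way to compare processes; see, for example, \citet{bergenthum2006}. Theorem~\ref{thm:comparison} combines these ideas through the observation that list success is submodular in the likelihoods.

\paragraph{Simplex codes and feedback.}
\citet{mulgund2026} proved~\eqref{eq:wsc}, and \citet{su2026} characterized its equality cases. \citet{pinsker1968} showed that feedback improves the error exponent for three or more messages under a peak energy constraint. Theorem~\ref{thm:feedback} gives the optimal success probability itself, at finite energy. The martingale in its proof is familiar from stochastic proofs of Gaussian isoperimetry \citep{barthe2000}.

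\section{Summary and Future Directions}
\label{sec:summary}

For Lipschitz Gaussian releases and baselines $\kappa\ge\kappa_d$, the optimal Ball-ReRo certificate is the power of a $t$-test whose degrees of freedom are set by the record dimension. Neither model size nor adaptivity changes it, because input perturbation is the worst case for every prior.

We leave three questions open. When $\Psi(0)>\Psi(R)$, which requires $\kappa<\kappa_d$, we locate the optimum only between $\Gamma_d$ and $\Gamma_{d+1}$. For exact identification under a nonuniform prior, we know the worst Lipschitz release for each candidate set, but not the worst candidate set in the ball. Finally, Corollary~\ref{cor:sgd} takes no credit for the amplification that secret batches provide when the clipping threshold is small.

\section*{Ethics considerations}
This work is theoretical and uses no personal data. Each certificate depends on the stated prior and baseline. It does not cover an adversary whose side information gives a larger baseline.

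\appendix

\section{Proofs for the Comparison Theorem}
\label{app:comparison}

We write the optimal success probability as the integral of a function of the likelihood vector, and then replace the queries one at a time.

\subsection{A class of functions of the likelihoods}

Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Let $\mathcal H$ be the class of continuous functions $H$ on $(0,\infty)^m$ such that $0\le H(w)\le\sum_iw_i$, $H(tw)=tH(w)$ for $t>0$, and
\[
H(w\vee w')+H(w\wedge w')\le H(w)+H(w')\qquad\text{(submodularity)}.
\]

\begin{lemma}\label{lem:submodular}
For a probability vector $\pi$, the following functions belong to $\mathcal H$:
\[
H_{\mathrm{ID}}(w)=\max_i\pi_iw_i,\qquad
H_\kappa(w)=\max\Big\{\sum_i\pi_ia_iw_i:\ a\in[0,1]^m,\ \sum_i\pi_ia_i\le\kappa\Big\}.
\]
\end{lemma}

\begin{proof}
Only submodularity needs an argument. The value of $H_{\mathrm{ID}}$ at $w\vee w'$ is the larger of its values at $w$ and $w'$, and its value at $w\wedge w'$ is at most the smaller.

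For $H_\kappa$, linear programming duality gives
\begin{equation}\label{eq:lp}
H_\kappa(w)=\min_{b\ge0}\Big\{\kappa b+\sum_i\pi_i(w_i-b)_+\Big\}.
\end{equation}
For real numbers $x,x',b,b'$ we claim that
\begin{equation}\label{eq:scalar}
\big((x\vee x')-(b\vee b')\big)_++\big((x\wedge x')-(b\wedge b')\big)_+\le(x-b)_++(x'-b')_+ .
\end{equation}
By symmetry assume $x\ge x'$. If $b\ge b'$, the two sides agree. Otherwise $x-b'$ and $x'-b$ lie between $x'-b'$ and $x-b$ and have the same sum as these endpoints. Convexity of the positive part then gives~\eqref{eq:scalar}.

Let $b,b'$ be minimizers in~\eqref{eq:lp} for $w,w'$. Use $b\vee b'$ as a trial value for $w\vee w'$, and $b\wedge b'$ for $w\wedge w'$. Adding the two bounds and applying~\eqref{eq:scalar} in each coordinate proves submodularity.
\end{proof}

\subsection{One Gaussian query}

For $v=(v_1,\dots,v_m)$ with $v_i\in\R^p$ and $H\in\mathcal H$, define
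\begin{equation}\label{eq:K}
K_vH(w):=\int H\big((w_i\varphi_p(y-v_i))_i\big)\,dy
=\E\,H\Big(\big(w_ie^{\langle v_i,\xi\rangle-\norm{v_i}^2/2}\big)_i\Big).
\end{equation}
The two expressions agree by homogeneity.

\begin{lemma}\label{lem:onestep}
Let $H\in\mathcal H$.
\begin{enumerate}[label=(\alph*)]
\item $K_vH\in\mathcal H$, and $K_{\alpha v}K_{\beta v}H=K_{\sqrt{\alpha^2+\beta^2}\,v}H$ for $\alpha,\beta\ge0$.
\item If $\norm{v_i-v_j}\le\norm{v'_i-v'_j}$ for all $i,j$, then $K_vH\le K_{v'}H$. The two configurations may lie in different dimensions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiplying coordinates by positive numbers commutes with $\vee$, $\wedge$ and scaling. Hence $K_vH$ is submodular and homogeneous. The exponential factors in~\eqref{eq:K} have mean one, which gives the upper bound and, by dominated convergence, continuity. The composition rule holds because $\alpha\xi+\beta\xi'$ has the law of $\sqrt{\alpha^2+\beta^2}\,\xi$ when $\xi'$ is an independent copy of $\xi$.

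(b) Put $h(x)=H(e^{x_1},\dots,e^{x_m})$. This function is submodular and satisfies $h(x+t\mathbf1)=e^th(x)$. Assume first that $h$ is smooth and that its derivatives of order at most two are bounded by a constant times $\sum_ie^{x_i}$. The two properties of $h$ then give
\begin{equation}\label{eq:derivs}
\partial_{ij}h\le0\quad(i\ne j),\qquad\sum_j\partial_{ij}h=\partial_ih .
\end{equation}
Let $\Sigma,\Sigma'$ be the Gram matrices of $v,v'$, and put $D=\Sigma'-\Sigma$. Take independent vectors $X\sim\mathcal N(0,\Sigma)$ and $X'\sim\mathcal N(0,\Sigma')$, and define
\[
X^s_i=\log w_i+\sqrt{1-s}\,X_i+\sqrt s\,X'_i-\tfrac12(\Sigma_{ii}+sD_{ii}),\qquad0\le s\le1.
\]
The function $s\mapsto\E h(X^s)$ is continuous, with endpoint values $K_vH(w)$ and $K_{v'}H(w)$. For $0<s<1$, Gaussian integration by parts, the identity in~\eqref{eq:derivs}, and symmetry in $i,j$ give
\begin{align*}
\frac d{ds}\E h(X^s)
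&=\frac12\sum_{i,j}D_{ij}\,\E\,\partial_{ij}h(X^s)-\frac12\sum_iD_{ii}\,\E\,\partial_ih(X^s)\\
&=-\frac14\sum_{i\ne j}(D_{ii}+D_{jj}-2D_{ij})\,\E\,\partial_{ij}h(X^s).
\end{align*}
Since $D_{ii}+D_{jj}-2D_{ij}=\norm{v'_i-v'_j}^2-\norm{v_i-v_j}^2\ge0$, this derivative is nonnegative.

For general $h$, convolve it with a smooth probability density supported in the ball of radius $\epsilon\le1$. Convolution preserves submodularity and the identity $h(x+t\mathbf1)=e^th(x)$, and it supplies the derivative bounds. The smoothed functions are bounded by $e\sum_ie^{x_i}$ and converge pointwise to $h$. The inequality $\E h(X^0)\le\E h(X^1)$ therefore passes to the limit by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}

\begin{proof}
Rescale the outputs so that $\sigma_t=1$. Increase $\mu_1$ if necessary so that $\sum_t\mu_t^2=\mu^2$.

\emph{Finite priors.} Let the candidates be $z_1,\dots,z_m$, and put $x=(\psi(z_1),\dots,\psi(z_m))$. Let $w^t(y_{\le t})\in(0,\infty)^m$ be the vector of densities of $(Y_1,\dots,Y_t)$ under the $m$ candidates, with $w^0=\mathbf1$. Optimizing separately at each output gives
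\[
V_\kappa(\pi,M)=\int H_\kappa(w^T(y))\,dy,\qquad
\Vid(\pi,M)=\int H_{\mathrm{ID}}(w^T(y))\,dy .
\]
An optimizer can be chosen measurably, since each maximum is attained in a fixed finite set of vertices.

Let $H$ be either function. Define $H_t=K_{s_tx}H$, where $s_t=(\sum_{j>t}\mu_j^2)^{1/2}$. By Lemmas~\ref{lem:submodular} and~\ref{lem:onestep}(a), we have $H_t\in\mathcal H$, $H_T=H$, and $K_{\mu_tx}H_t=H_{t-1}$.

Fix a history $y_{<t}$, and put $v_i=f_t(z_i,y_{<t})$. Then $w_i^t=w_i^{t-1}\varphi_{p_t}(y_t-v_i)$ and $\norm{v_i-v_j}\le\mu_t\norm{x_i-x_j}$. Lemma~\ref{lem:onestep}(b) gives
\[
\int H_t(w^t)\,dy_t=K_vH_t(w^{t-1})\le K_{\mu_tx}H_t(w^{t-1})=H_{t-1}(w^{t-1}).
\]
Applying this for $t=T,T-1,\dots,1$ and using Tonelli's theorem, we obtain
\[
\int H(w^T(y))\,dy\le H_0(\mathbf1)=K_{\mu x}H(\mathbf1).
\]
By~\eqref{eq:K}, the right side is the corresponding success probability for $G_\mu$.

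\emph{General priors.} Let $P_z$ be the law of the transcript given $Z=z$. The chain rule for relative entropy gives $\mathrm{KL}(P_z\|P_{z'})\le\frac12\mu^2\norm{\psi(z)-\psi(z')}^2$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}(P_z,P_{z'})\le\tfrac12\mu\norm{\psi(z)-\psi(z')}.
\end{equation}
Since $\psi$ is bounded, we can partition $\mathcal S$ into finitely many cells $\mathcal S_i$ whose images have diameter at most $\epsilon$. Discard cells of zero mass. Choose $z_i\in\mathcal S_i$, and let $\pi^\epsilon$ give $z_i$ the mass $\pi(\mathcal S_i)$.

A $\kappa$-list rule for $\pi$ gives one for $\pi^\epsilon$ by averaging over each cell. A rule for $\pi^\epsilon$ gives one for $\pi$ that is constant on each cell. By~\eqref{eq:tv}, either conversion changes the success probability by at most $\mu\epsilon/2$. Thus
\[
|V_\kappa(\pi,M)-V_\kappa(\pi^\epsilon,M)|\le\mu\epsilon/2,
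\]
and the same holds for $G_\mu$. The finite case yields $V_\kappa(\pi,M)\le V_\kappa(\pi,G_\mu)+\mu\epsilon$. Let $\epsilon\to0$.
\end{proof}

\section{Proofs for Student's Certificate}

\subsection{A radial lemma}
\label{app:radial}

Fix $k\ge2$, $\kappa$, and $R>0$. Write $c=c_k(\kappa)$, and define
\[
\nu(y):=\varphi_k(y)e^{Rc\norm y-R^2/2},\qquad
\Lambda:=\int\nu(y)\,dy<\infty,\qquad
\mathcal C:=\{y:y_1>c\norm y\}.
\]
Then~\eqref{eq:Psi} reads $\Psi(s)=\int(\varphi_k(y-se_1)-\nu(y))_+\,dy$. At $s=R$ the integrand is positive exactly on $\mathcal C$. Since $\nu$ is radial, its integral over $\mathcal C$ is $\kappa\Lambda$. Hence
\begin{equation}\label{eq:PsiR}
\kappa\Lambda+\Psi(R)=\Gamma_k(\kappa,R).
\end{equation}

\begin{lemma}\label{lem:radial}
Let $s_0=R\sqrt{2c^2-1}$ if $c>1/\sqrt2$, and let $s_0=0$ otherwise. Then $\Psi$ is nonincreasing on $[0,s_0]$ and nondecreasing on $[s_0,R]$.
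\end{lemma}

\begin{proof}
For $0<s<R$, put $b=(R^2-s^2)/2>0$ and
\[
D_s:=\{y:\varphi_k(y-se_1)>\nu(y)\}=\{y:sy_1+b>Rc\norm y\}.
\]
For fixed $y$, the function $s\mapsto(\varphi_k(y-se_1)-\nu(y))_+$ is Lipschitz. Its derivative is $(y_1-s)\varphi_k(y-se_1)\ind{y\in D_s}$ for almost every $s$. By Fubini's theorem, $\Psi(s_2)-\Psi(s_1)=\int_{s_1}^{s_2}J(s)\,ds$, where
\[
J(s):=\int_{D_s}(y_1-s)\varphi_k(y-se_1)\,dy .
\]
We find the sign of $J(s)$ by integrating first along lines parallel to $e_1$.

\emph{Case 1: $s\ge R|c|$.} The function $y_1\mapsto sy_1-Rc\norm y$ is nondecreasing. Each line therefore meets $D_s$ in a set $(l,\infty)$ with $l\in[-\infty,\infty]$. The integral of $(y_1-s)\varphi(y_1-s)$ over this set is $\varphi(l-s)\ge0$. Hence $J(s)\ge0$.

\emph{Case 2: $c<0$ and $s<R|c|$.} Here $D_s=\R^k$, so $J(s)=0$.

\emph{Case 3: $c>0$ and $s<Rc$.} We have $-(sy_1+b)<Rc\norm y$ for every $y$. Thus $y\in D_s$ if and only if $(sy_1+b)^2>R^2c^2\norm y^2$, that is,
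\[
(R^2c^2-s^2)y_1^2-2sb\,y_1+R^2c^2(y_2^2+\dots+y_k^2)<b^2 .
\]
This is an ellipsoid. Each line that meets it does so in an interval $(\bar y-l,\bar y+l)$ with the same midpoint $\bar y=sb/(R^2c^2-s^2)$. The integral of $(y_1-s)\varphi(y_1-s)$ over that interval is
\[
\varphi(\bar y-s-l)-\varphi(\bar y-s+l).
\]
It has the sign of
\[
\bar y-s=\frac{s\,\big(s^2-R^2(2c^2-1)\big)}{2(R^2c^2-s^2)}.
\]
So in this case $J(s)\le0$ for $s<s_0$, and $J(s)\ge0$ for $s>s_0$.

If $s_0>0$, then $s_0<Rc$, so all of $(0,s_0)$ falls under Case 3. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
By~\eqref{eq:relax} and Theorem~\ref{thm:comparison}, it suffices to bound $V_\kappa(\pi,G_\mu)$. After a translation, the observation is $Y=x(Z)+\xi$ with $\norm{x(z)}\le R$. Any $\kappa$-list rule satisfies
\[
a(z,y)\varphi_k(y-x(z))\le a(z,y)\nu(y)+\big(\varphi_k(y-x(z))-\nu(y)\big)_+ .
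\]
Integrate against $\pi(dz)\,dy$. The list constraint bounds the first term by $\kappa\Lambda$, and rotation invariance identifies the second. Therefore
\begin{equation}\label{eq:dual}
V_\kappa(\pi,G_\mu)\le\kappa\Lambda+\E\,\Psi(\norm{x(Z)}).
\end{equation}
By Lemma~\ref{lem:radial}, the maximum of $\Psi$ on $[0,R]$ is at an endpoint. Using~\eqref{eq:PsiR}, we get
\begin{equation}\label{eq:endpoint}
V_\kappa(\pi,G_\mu)\le\Gamma_k(\kappa,R)+\big(\Psi(0)-\Psi(R)\big)_+ .
\end{equation}
If $\kappa\ge\kappa_k$, then $c\le1/\sqrt2$. In that case $\Psi$ is nondecreasing and the last term vanishes.

For arbitrary $\kappa$, append to $x(z)$ the coordinate $(R^2-\norm{x(z)}^2)^{1/2}$ and observe it with independent standard Gaussian noise. This cannot lower list success, since a rule may ignore the new coordinate. All the lifted means have norm $R$. Equations~\eqref{eq:dual} and~\eqref{eq:PsiR} in dimension $k+1$ now give the bound $\Gamma_{k+1}(\kappa,R)$.

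Finally, $\mathcal C$ has standard Gaussian measure $\kappa$. By the Neyman--Pearson lemma, among sets of that measure, the half-space $\{y_1>\Phi^{-1}(1-\kappa)\}$ uniquely maximizes the $\mathcal N(Re_1,I_k)$ probability, up to null sets. The maximum is $\Gamma_\infty(\kappa,R)$. If $\kappa\ne1/2$, this half-space is not invariant under dilations, even up to null sets, so it differs from $\mathcal C$. Hence $\Gamma_k<\Gamma_\infty$ in that case. The same argument applies in dimension $k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}
\label{app:optimal}

\begin{proof}
Translate and rescale so that $u=0$, $r=R$ and $\mu=1$. We use the notation of Appendix~\ref{app:radial} with $k=d$. All lower bounds use the release $Y=Z+\xi$. Let $\omega$ be the uniform law on the sphere of radius $R$.

\emph{Part (a).} The upper bound is Theorem~\ref{thm:main}. For the lower bound, take $\pi=\omega$, let $\mathcal A$ be the same sphere, and use the Euclidean loss with $\eta=R\sqrt{2(1-c)}$. Two points of the sphere are within distance $\eta$ exactly when the cosine of their angle is at least $c$. The baseline is therefore $\kappa$. By rotation invariance, the guess $RY/\norm Y$ succeeds with probability $\Gamma_d(\kappa,R)$.

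\emph{Part (b).} If $\Psi(0)\le\Psi(R)$, equality follows from Theorem~\ref{thm:comparison}, \eqref{eq:endpoint}, and part (a).

Suppose $\Psi(0)>\Psi(R)$. Then $c>1/\sqrt2$ by Lemma~\ref{lem:radial}, and
\[
\Omega:=\{y:\varphi_d(y)>\nu(y)\}=\{y:\norm y<R/(2c)\}.
\]
For $0<\epsilon<\min\{\kappa,1-\kappa\}$, take the prior $\pi_\epsilon=(1-\epsilon)\omega+\epsilon\delta_0$. Put
\[
c_+=c_d\Big(\frac{\kappa-\epsilon}{1-\epsilon}\Big)>c>c_-=c_d\Big(\frac\kappa{1-\epsilon}\Big).
\]
For each $y\ne0$ define a set $L(y)$ of records as follows. If $y\in\Omega$, it consists of the origin and the points of the sphere whose cosine with $y$ is at least $c_+$. If $y\notin\Omega$, it consists of the points of the sphere whose cosine with $y$ is at least $c_-$. In both cases $\pi_\epsilon(L(y))=\kappa$.

These sets come from a task with baseline $\kappa$. Indeed, let the attack guess $Ry/(2\norm y)$ if $y\in\Omega$ and $Ry/\norm y$ otherwise, and let $\mathcal A$ be the set of these guesses. The guess determines $L(y)$. Let the loss be $0$ on that set and $1$ elsewhere, with $\eta=0$.

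Put $\mathcal C_\epsilon=\{y:Re_1\in L(y)\}$. Adding and subtracting $\nu$ and using rotation invariance gives
\[
\psucc=\kappa\Lambda+\epsilon\Psi(0)+(1-\epsilon)\int_{\mathcal C_\epsilon}\big(\varphi_d(y-Re_1)-\nu(y)\big)\,dy .
\]
The sets $\mathcal C_\epsilon$ and $\mathcal C$ differ only where $c_-\le y_1/\norm y\le c_+$. These directions have uniform measure $\epsilon/(1-\epsilon)$. On them, the mean value theorem gives
\[
|\varphi_d(y-Re_1)-\nu(y)|\le(c_+-c_-)\,R\norm y\,e^{R\norm y}\varphi_d(y).
\]
The right side is radial and integrable, and $c_+-c_-\to0$ as $\epsilon\to0$. Hence the integral over $\mathcal C_\epsilon$ equals $\Psi(R)+o(\epsilon)$. By~\eqref{eq:PsiR},
\[
\psucc=\Gamma_d(\kappa,R)+\epsilon\big(\Psi(0)-\Psi(R)\big)+o(\epsilon).
\]
This exceeds $\Gamma_d(\kappa,R)$ for small $\epsilon$.

\emph{Part (c).} If $\kappa\ge\kappa_d$, apply Theorem~\ref{thm:main} and part (a). Now fix $\kappa<\kappa_d$, so that $c>1/\sqrt2$. We show that $\Psi(0)>\Psi(R)$ for large $R$. The positive constants $C_1,C_2$ below do not depend on $R$. Completing the square gives
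\[
\nu(y)=(2\pi)^{-d/2}\exp\Big(-\tfrac12(\norm y-Rc)^2-\tfrac12R^2(1-c^2)\Big).
\]
Since $R/(2c)<Rc$, the function $\nu$ increases with $\norm y$ on $\Omega$. It is at most $(2\pi)^{-d/2}e^{-R^2/(8c^2)}$ there, this being its value on the boundary. Hence
\[
1-\Psi(0)=\int_\Omega\nu+\Pr[\norm\xi\ge R/(2c)]\le C_1(1+R)^de^{-R^2/(8c^2)}.
\]
On the other hand, integrating $\nu$ over the shell $Rc\le\norm y\le Rc+1$ and using~\eqref{eq:PsiR} gives
\[
1-\Psi(R)\ge\kappa\Lambda\ge C_2e^{-R^2(1-c^2)/2}.
\]
Because
\[
\frac1{8c^2}-\frac{1-c^2}2=\frac{(2c^2-1)^2}{8c^2}>0,
\]
we have $1-\Psi(0)<1-\Psi(R)$ for large $R$. Part (b) completes the proof.
\end{proof}

\section{Proofs for Exact Identification}

\subsection{Proof of Corollary~\ref{cor:finite}}
\label{app:finite}

\begin{proof}
(a) Put $x_i=(R/r)(z_i-u)$, so that $\norm{x_i}\le R$. By Theorem~\ref{thm:comparison},
\[
\Vid(\pi,M)\le\int\max_i\pi_i\varphi_d(y-x_i)\,dy .
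\]
The right side is convex in $\pi$. The extreme points of the polytope $\{\pi:0\le\pi_i\le1/m,\ \sum_i\pi_i=1\}$ are the uniform priors on $m$ candidates, and~\eqref{eq:wsc} applies to each of them. Input perturbation on an inscribed regular simplex, with the uniform prior, attains the bound. Theorem~\ref{thm:main}, applied to this example with $\kappa=1/m$, gives the strict comparison for $m\ge3$.

(b) Take $\psi(z_i)=e_i/\sqrt2$. Distinct candidates are then at distance one, so $M$ is $R$-Lipschitz with respect to $\psi$. Theorem~\ref{thm:comparison} bounds $\Vid(\pi,M)$ by its value for the release $Y=ae_i+\xi$ under $z_i$, where $a=R/\sqrt2$. That release itself satisfies the hypothesis of (b). Under $z_i$, its MAP attack is correct, up to null ties, exactly when
\[
\log\pi_j+a\xi_j<\log\pi_i+a(a+\xi_i)\qquad\text{for all }j\ne i .
\]
Conditioning on $\xi_i$ gives the formula.
\end{proof}

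\subsection{Proof of Theorem~\ref{thm:feedback}}
\label{app:feedback}

The construction rests on a property of the function $I(x):=\varphi(\Phi^{-1}(x))$, extended by $I(0)=I(1)=0$.

\begin{lemma}\label{lem:polygon}
Let $m\ge3$, and define the open set
\[
O:=\Big\{x\in(0,1)^m:\ I(x_i)<\sum_{j\ne i}I(x_j)\text{ for all }i\Big\}.
\]
Then $O$ contains every $x\in(0,1)^m$ with $\sum_ix_i=1$. There are Borel maps $n_1,\dots,n_m$ from $(0,1)^m$ to the unit circle in $\R^2$ such that $\sum_iI(x_i)n_i(x)=0$ for all $x\in O$.
\end{lemma}

\begin{proof}
We have $I''=-1/I<0$ on $(0,1)$ and $I(0)=0$, so $I$ is strictly subadditive. Also $I(1-x)=I(x)$. If the $x_i$ are positive and sum to one, then $I(x_i)=I(\sum_{j\ne i}x_j)<\sum_{j\ne i}I(x_j)$.

For $x\in O$, put $l_i=I(x_i)$ and $l=\sum_il_i$, so that each $l_i<l/2$. Let $j$ be the first index with $\sum_{i\le j}l_i\ge l/2$. The three numbers $\sum_{i<j}l_i$, $l_j$ and $\sum_{i>j}l_i$ are positive and at most $l/2$. They are therefore the side lengths of a possibly degenerate triangle. Place its first side along $e_1$, put it in the upper half-plane, and traverse it cyclically. Let $n_i(x)$ be the direction of the side whose length includes $l_i$. The law of cosines shows that these maps are Borel. Outside $O$, set $n_i=e_1$.
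\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
\emph{Upper bound.} We use the Gaussian composition theorem of \citet{dong2022} in the following form. If the conditional means of $Y_t$ under two records $z,z'$ always differ by at most $\Delta_t$, and $\sum_t\Delta_t^2/\sigma_t^2\le R^2$, then $P_z(E)\le\Phi(\Phi^{-1}(P_{z'}(E))+R)$ for every event $E$. Apply this with $z=z_i$, $z'=u$, and $E$ the event that the MAP attack outputs $z_i$. The resulting numbers $q_i=P_u(E)$ sum to one, which proves the upper bound.

The function $q\mapsto\Phi(\Phi^{-1}(q)+R)$ has the decreasing derivative $\exp(-R\Phi^{-1}(q)-R^2/2)$, so it is concave. For the uniform prior the maximum is thus at $q_i=1/m$.

For the lower bound, by continuity it suffices to treat $q$ with positive entries. Put $b_i=\Phi^{-1}(q_i)$. All our queries vanish on records other than the candidates. No two candidates are within distance $r$, so the sensitivity of such a query is at most the largest norm of its values.

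If $m=2$, use one query with $f(z_1)=Re_1$, $f(z_2)=-Re_1$ and unit noise. Guess $z_1$ when the first coordinate exceeds $-b_1=b_2$. The success probability under $z_i$ is $\Phi(b_i+R)$, as required. From now on let $m\ge3$.

\emph{The transcript.} Fix $T$. For a sequence $Y_1,\dots,Y_T\in\R^2$, define recursively, for $0\le t<T$,
\begin{gather*}
B_{i,0}=0,\qquad X_{i,t}=\Phi\Big(\frac{B_{i,t}+b_i}{\sqrt{1-t/T}}\Big),\qquad X_t=(X_{1,t},\dots,X_{m,t}),\\
B_{i,t+1}=B_{i,t}+T^{-1/2}\langle n_i(X_t),Y_{t+1}\rangle .
\end{gather*}
Use unit noise and the queries $f_{t+1}(z_i,Y_{\le t})=RT^{-1/2}n_i(X_t)$. This transcript lies in $\mathcal M_R$.

Let $Q$ be the law under which the $Y_t$ are independent standard Gaussians. Until the last step, expectations are under $Q$. Each $n_i(X_t)$ is a unit vector determined by the past. Hence, for each $i$, the increments of $B_{i,t}$ are $\mathcal N(0,1/T)$ and independent of the past. With $E_i:=\{B_{i,T}+b_i>0\}$, it follows that
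\begin{equation}\label{eq:fb}
X_{i,t}=Q(E_i\mid Y_{\le t}),\qquad
\frac{dP_{z_i}}{dQ}=e^{RB_{i,T}-R^2/2},\qquad
P_{z_i}(E_i)=\Phi(b_i+R).
\end{equation}
It remains to show that the events $E_i$ nearly partition the output space.

\emph{One increment.} Suppose $j:=T-t\ge2$, and condition on $Y_{\le t}$. Put $x=\Phi^{-1}(X_{i,t})$ and $g=\langle n_i(X_t),Y_{t+1}\rangle$, a standard Gaussian variable. Then $X_{i,t+1}=F(g)$, where
\[
F(g)=\Phi\Big(\frac{x\sqrt j+g}{\sqrt{j-1}}\Big).
\]
The identity $\E F(g+h)=\Phi(x+h/\sqrt j)$ gives $\E F(g)=X_{i,t}$ and $\E F'(g)=I(X_{i,t})/\sqrt j$. Let $\zeta_i=F(g)-\E F(g)-g\,\E F'(g)$. Two applications of the Gaussian Poincar\'e inequality, together with $|\varphi'|\le1$, give
\[
\E\zeta_i^2\le\operatorname{Var}F'(g)\le\E F''(g)^2\le(j-1)^{-2}.
\]
Consider the martingale $S_t=\sum_iX_{i,t}-1$, which starts at zero. If $X_t\in O$, the linear terms in $S_{t+1}-S_t$ cancel by Lemma~\ref{lem:polygon}. The increment then equals $\sum_i\zeta_i$, and its conditional second moment is at most $m^2(T-t-1)^{-2}$.

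\emph{The sum stays near one.} Fix $\alpha\in(0,1)$ and put $t_0=\lfloor(1-\alpha)T\rfloor$. Let $\tau$ be the first time $t<T$ with $X_t\notin O$, or $\infty$ if there is none. Orthogonality of martingale increments gives
\begin{equation}\label{eq:stopped}
\E S_{\tau\wedge t_0}^2\le\frac{m^2}{\alpha^2T}.
\end{equation}
By Kolmogorov's maximal inequality, $\max_{i,t}|B_{i,t}|\le K$ with probability at least $1-m/K^2$. On that event, $X_t$ lies for all $t\le t_0$ in a compact set $\mathcal K\subset(0,1)^m$ that depends only on $K$, $\alpha$ and $q$. By Lemma~\ref{lem:polygon}, the compact set $\mathcal K\setminus O$ misses the hyperplane $\sum_ix_i=1$. So $|\sum_ix_i-1|\ge\epsilon_0$ on it, for some $\epsilon_0>0$ independent of $T$. By~\eqref{eq:stopped} and Markov's inequality,
\[
Q(\tau\le t_0)\le\frac m{K^2}+\frac{m^2}{\epsilon_0^2\alpha^2T}.
\]
Letting $T\to\infty$ and then $K\to\infty$ shows that $Q(\tau\le t_0)\to0$. Since $|S_t|\le m$, \eqref{eq:stopped} now implies $\E|S_{t_0}|\to0$.

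\emph{The final steps.} By~\eqref{eq:fb},
\[
\E|\mathbf1_{E_i}-X_{i,t_0}|=2\,\E\big[X_{i,t_0}(1-X_{i,t_0})\big].
\]
The variable $X_{i,t_0}$ has the law of $\Phi((\sqrt s\,g+b_i)/\sqrt{1-s})$ with $s=t_0/T$. The last display is therefore a function $\chi_i(s)$ of $s$ alone. By dominated convergence, $\chi_i$ is continuous on $[0,1)$ and tends to zero as $s\to1$. Thus
\[
\limsup_{T\to\infty}\E\Big|\sum_i\mathbf1_{E_i}-1\Big|\le\sum_i\chi_i(1-\alpha).
\]
The transcript does not depend on $\alpha$, so we may let $\alpha\to0$. The event $E_{\mathrm{bad}}=\{\sum_i\mathbf1_{E_i}\ne1\}$ therefore satisfies $Q(E_{\mathrm{bad}})\to0$.

\emph{The attack.} Guess $z_i$ when $E_i$ is the only one of the $m$ events that occurs, and guess arbitrarily otherwise. By~\eqref{eq:fb} and the Cauchy--Schwarz inequality, the success probability under $z_i$ is at least
\[
P_{z_i}(E_i)-P_{z_i}(E_{\mathrm{bad}})\ge\Phi(b_i+R)-e^{R^2/2}\,Q(E_{\mathrm{bad}})^{1/2}.
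\]
Averaging over the prior and letting $T\to\infty$ proves the lower bound.
\end{proof}

\section{Proofs for the Quantitative Analysis}
\label{app:size}

\begin{lemma}[Standard cap estimates]\label{lem:cap}
For $k\ge2$ and $0<b\le1$,
\[
\frac{b^{k-1}}{4(k-1)}\le\Pr\big[U_1\ge\sqrt{1-b^2}\big]\le\frac{b^{k-1}}2 .
\]
\end{lemma}

\begin{proof}
The probability is $\int_0^{\arcsin b}\sin^{k-2}t\,dt$ divided by $2A_k$, where $A_k=\int_0^{\pi/2}\sin^{k-2}t\,dt\le2$. The substitution $\sin t=bv$ turns the numerator into
\[
b^{k-1}\int_0^1v^{k-2}(1-b^2v^2)^{-1/2}\,dv .
\]
This integral increases with $b$, from $1/(k-1)$ at $b=0$ to $A_k$ at $b=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regimes}]
By the law of large numbers, the $t$-statistic following~\eqref{eq:Gamma} converges in law to $\mathcal N(R,1)$. The case $R=0$ shows that its critical value tends to $\Phi^{-1}(1-\kappa)$. This proves the first claim.

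The norm and direction of $\xi$ are independent, so
\[
\Gamma_k(\kappa,R)=\E\big[e^{R\xi_1-R^2/2}\ind{\xi\in\mathcal C}\big]\le\kappa\,\E e^{R\norm\xi-R^2/2}\le\kappa e^{R\sqrt k}.
\]
The last step uses Gaussian concentration, $\E e^{R(\norm\xi-\E\norm\xi)}\le e^{R^2/2}$, and $\E\norm\xi\le\sqrt k$. Bounding the likelihood ratio from below on the Neyman--Pearson half-space gives $\Gamma_\infty(\kappa,R)\ge\kappa\exp(R\Phi^{-1}(1-\kappa)-R^2/2)$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $k\in\{d,d+1\}$. Lemma~\ref{lem:cap} gives $c_k(\beta^d)\to\sqrt{1-\beta^2}$. For $W\sim\mathcal N(\sqrt{Ad}\,e_1,I_k)$, the ratio $W_1/\norm W$ tends in probability to $\sqrt{A/(1+A)}$. Hence $\Gamma_k(\beta^d,\sqrt{Ad})$ tends to $0$ if $A/(1+A)<1-\beta^2$, and to $1$ if the reverse strict inequality holds. Theorem~\ref{thm:optimal}(a) gives the limits of $\gamma_d^\star$. The limits of $\Gamma_\infty$ follow from $\Phi^{-1}(\beta^d)\sim-\sqrt{2d\log(1/\beta)}$.
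\end{proof}

\section{Proofs for Learning Algorithms}
\label{app:learning}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Under these hypotheses, Theorem 3.5 of \citet{mg2026} says that moving one record by a distance at most $t$ moves the minimizer by at most $L_zt/(\lambda n)$. Taking $t=\norm{z-z'}$ shows that the release is $L_z/(\lambda n\sigma)$-Lipschitz. Apply Theorem~\ref{thm:main}.

For ridge prototypes the training loss is $\norm{z-\theta_y}^2$, with one block $\theta_y$ per class. The minimizer has $\widehat\theta_y=2(Z+s^-)/(2n_y+\lambda n)$, where $s^-$ is the sum of the known records in class $y$. The other blocks do not depend on $Z$. Up to a known shift, a rescaling, and coordinates independent of $Z$, the release is therefore $G_\mu$ with $\mu=2/((2n_y+\lambda n)\sigma)$; this is Corollary 6.5 of \citet{mg2026}. Apply Theorems~\ref{thm:main} and~\ref{thm:optimal}(a).
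\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Condition on the batches, which leaves the prior unchanged. For a fixed history, $\theta_{t-1}$ and the contributions of the known records are fixed. Projection onto a ball is $1$-Lipschitz. Hence Definition~\ref{def:lip} holds with $\mu_t=L_z/\sigma$ in rounds that contain the hidden record, and with $\mu_t=0$ in the others. If $L_z\sqrt N>0$, apply Theorem~\ref{thm:main} with $R=L_zr\sqrt N/\sigma$. Otherwise the transcript is independent of $Z$, and the success probability is at most $\kappa=\Gamma_{d'}(\kappa,0)$. Averaging over the batches proves the bound.

For optimality, take $\theta\in\R^{d+1}$ and $h>0$. Let $\ell(\theta;z)=\langle\theta,(L_z(z-u),h)\rangle$ for records with the anchor's label, and let $\ell=0$ for other labels. This loss satisfies~\eqref{eq:Lz}. Give all known records another label, and use the task from Theorem~\ref{thm:optimal}(a).

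Comparing the last coordinate of each $Y_t$ with $h/2$ identifies the rounds that contain the hidden record, except with probability at most $T\Phi(-h/(2\sigma))$. Given the batches, the first $d$ coordinates summed over those rounds have the form $NL_z(Z-u)+\sigma\sqrt N\,\xi$. The attack of Theorem~\ref{thm:optimal}(a), applied to this sum, succeeds with probability $\Gamma_d(\kappa,L_zr\sqrt N/\sigma)$. When $N=0$, a fixed guess succeeds with probability $\kappa$. Using the estimated rounds in place of the true ones loses at most $T\Phi(-h/(2\sigma))$, which tends to zero as $h\to\infty$.
\end{proof}

\end{document}
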